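\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\Card}{Card}

\title{The price of strong margin adaptivity for nested models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arlot and Bartlett showed that, for nested models, local Rademacher
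penalties adapt to a margin condition that varies with the model. We
ask whether their remainder term can be lowered to the minimax risk of
each model. We consider binary classification, quadratic local margin
conditions with parameter $h$, and designs restricted to a given
family. The answer is negative. There are two nested models of
VC-dimension at most $V$, each with minimax risk $O(1/(nh))$, such that
for $h\le1/2$ every estimator has a risk of order at least
$\min\{n^{-1}\sqrt{V/h},\,n^{-1/2}\}$ on one of them. A factor
$\sqrt n$ can thus be lost in spite of nestedness. Conversely, for any
collection of at most $n$ nested models and any families of designs,
this term and $1/(nh)$ are all that is lost, up to numerical constants,
a factor $4$ in $h$ and a factor of order $\ln^2 n$ in the sample size.
The estimator runs minimax estimators as black boxes on labels tilted
towards a pilot classifier. When the design is known, the term
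depending on $V$ disappears.
\end{abstract}

\noindent\textit{Keywords:} adaptivity; improper estimator; lower
bound; margin condition; minimax risk; model selection; oracle
inequality

\section{Introduction}

This paper measures the cost of not knowing which of several nested
models to use in binary classification. The data are $n$ independent
copies of a pair $(X,Y)\in\cX\times\{0,1\}$ with distribution $P$. The
law $\mu$ of $X$ is called the \emph{design}. Write
$\eta(x)=\Prob(Y=1\mid X=x)$, and let $s=\one_{\eta\ge1/2}$ be the Bayes
classifier. For classifiers $t,u:\cX\to\{0,1\}$, set
\[
\gamma_t(x,y)=\one_{t(x)\ne y},\qquad
\ell(t)=P(\gamma_t-\gamma_s)=\int_{\{t\ne s\}}|2\eta-1|\,d\mu,\qquad
d(t,u)=\mu(t\ne u).
\]
Note that $|\ell(t)-\ell(u)|\le d(t,u)=P(\gamma_t-\gamma_u)^2$. A
\emph{model} is a non-empty set $S$ of classifiers, and its \emph{bias}
is $\ell(S)=\inf_{t\in S}\ell(t)$.

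\subsection{Local margin conditions}

Margin conditions \cite{MT,Tsy,MN} make rates faster than $n^{-1/2}$
possible by forcing classifiers with a small excess loss $\ell$ to be
close to $s$. A \emph{local} margin condition \cite{Kol,AB} asks this
only of the members of one model. We use the quadratic form: for some
$h\in(0,1]$,
\begin{equation}\label{eq.margin}
\forall t\in S\qquad \ell(t)\ge h\,d(t,s).
\end{equation}
In \cite{AB}, the variance $d(t,s)-\ell(t)^2$ of $\gamma_t-\gamma_s$
stands in place of $d(t,s)$. That version follows from
\eqref{eq.margin}, and it implies \eqref{eq.margin} with $h/2$.

\subsection{Strong margin adaptivity}

Let each model $S_m$ of a collection satisfy \eqref{eq.margin} with its
own unknown parameter $h_m$. Arlot and Bartlett \cite{AB} call a
procedure $\hat s$ \emph{strongly margin adaptive} when
\begin{equation}\label{eq.sma}
\ell(\hat s)\le C\inf_m\{\ell(S_m)+R_n(m,h_m)\},
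\end{equation}
in expectation or with high probability. Here $R_n(m,h)$ is the minimax
risk when $s\in S_m$, the margin parameter is $h$, and $S_m$ satisfies
some complexity assumption. That assumption may involve the design, as
entropy conditions do.

They obtain two results. For polynomially many nested models, local
Rademacher penalties give an oracle inequality whose remainder is at
most of order $V_m\ln(n)/(nh_m)$, where $V_m$ is the VC-dimension of
$S_m$. For a certain pair of non-nested models, every procedure misses
\eqref{eq.sma} by a factor of order $\sqrt n/\ln n$.

The first result is optimal up to logarithms when nothing is assumed
about the design. Under an assumption on the design, however, the
minimax risk of a model can be far smaller than its local Rademacher
complexity. The question is then whether nestedness still guarantees
\eqref{eq.sma}, when $R_n(m,h)$ is the minimax risk of the model at hand
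and all estimators are allowed.

\subsection{Related results}

If one margin condition holds for all classifiers, hold-out selection
and aggregation combine arbitrary estimators at a fast rate
\cite{BM,Lec}. In particular they combine minimax estimators, so the
question is specific to local conditions. The positive results for
nested models in \cite{Kol,Bar,AB} concern empirical risk minimizers,
and their remainders are moduli of continuity of empirical processes.
Hanneke, Kpotufe and Mahdaviyeh \cite{HKM} prove that adaptation over
nested classes can fail in transfer learning. Their obstacle is the
unknown relation between two distributions, whereas we have a single
sample.

For one model, learning under a restricted design and the value of
knowing the design are studied in \cite{BI,DKRZ,Gop}. Estimators that
leave the model can outperform those that stay inside it
\cite{DS,BZ}. Our counterexample borrows from Daniely and
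Shalev-Shwartz \cite{DS} the idea of a target that is correct on a
hidden set. It also uses Eldan's observation \cite{Eld} that a Gaussian
sample much smaller than the dimension does not reveal whether the
covariance is singular.

Our upper bounds use several known tools: empirical nets \cite{LN}, the
link between local entropy and minimax risk \cite{Bir,ZH}, and pairwise
comparisons in the manner of Goldenshluger and Lepski \cite{GL}. Mixing
observed labels with predicted ones is a familiar training heuristic
\cite{Reed}. We are not aware of its earlier use to control the
variance of a minimax estimator.

\subsection{Our results}

The cost of adaptation is governed by
\begin{equation}\label{eq.psi}
\psi_n(V,h)=\min\Bigl\{\frac1n\sqrt{\frac Vh},\ \frac1{\sqrt n}\Bigr\}.
\end{equation}
We construct two nested models of VC-dimension at most $V$, and a family
of designs, such that each model has minimax risk $O(1/(nh))$. Yet for
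$h\le1/2$, every estimator has a risk of order at least $\psi_n(V,h)$ on
one of the two (Theorem~\ref{th.lower}). For $h=1/2$, the constant in
\eqref{eq.sma} is therefore at least of order $\sqrt{\min\{V,n\}}$. In
the general framework of bounded losses of \cite{AB}, a variant of the
example needs no restriction on the design
(Corollary~\ref{cor.general}).

No nested collection is essentially worse. For at most $n$ nested models
and arbitrary families of designs, one estimator attains the best
remainder available for each model alone, plus $1/(nh)$, plus
$\psi_n(V_m,h)$ (Theorem~\ref{th.upper}). This holds up to numerical
constants, a factor $4$ in $h$ and a factor of order $\ln^2n$ in $n$.
With the same allowances, \eqref{eq.sma} holds up to the term $1/(nh)$
when the design is known, whatever the VC-dimensions
(Theorem~\ref{th.known}).

Section~\ref{sec.frame} defines the minimax benchmark.
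Section~\ref{sec.upper} contains the oracle inequality and
Section~\ref{sec.lower} the lower bound. Known designs are treated in
Section~\ref{sec.known}. Section~\ref{sec.disc} is a discussion, and the
proofs are collected in Section~\ref{sec.proofs}.

\section{The minimax framework}\label{sec.frame}

Let $S_1\subset\dots\subset S_M$ be models, not necessarily distinct,
whose VC-dimensions are bounded by $1\le V_1\le\dots\le V_M\le\infty$.
Each $S_m$ comes with a non-empty set $\cQ_m$ of designs, namely those
under which its complexity assumption holds. Let $\cP_m(h)$ be the set
of distributions $P$ such that $\mu\in\cQ_m$ and \eqref{eq.margin} holds
on $S_m$.

An \emph{estimator} is any map, possibly randomized, from samples to
classifiers. Its values need not belong to a model. Fix
$K\in(1,\infty]$ and define, with the convention $\infty\cdot0=0$,
\begin{equation}\label{eq.R}
R_n(m,h)=\inf_{\hat s}\ \sup_{P\in\cP_m(h)}
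\bigl\{\E[\ell(\hat s)]-K\ell(S_m)\bigr\},
\end{equation}
where the infimum is over estimators based on $n$ observations. This
quantity is non-negative, and non-increasing in $n$, $h$ and $K$.

For $K=\infty$, only distributions with zero bias matter, and
\eqref{eq.R} is the usual minimax risk. For finite $K$, it is the
smallest remainder in an oracle inequality with leading constant $K$ for
the single model $S_m$. In both cases the estimator in \eqref{eq.R} is
told $m$ and $h$.

Suprema over a model and selections from a model are assumed measurable,
which is automatic for countable models. The letter $C$ denotes a
numerical constant that may change from line to line. We assume $n\ge2$
and put
\begin{equation}\label{eq.k}
k=\Bigl\lfloor\frac{n}{C_0\ln^2n}\Bigr\rfloor,
\end{equation}
where $C_0$ is a large numerical constant.

\section{An oracle inequality for nested models}\label{sec.upper}

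The first theorem makes no structural assumption on the models other
than nestedness.

\begin{theorem}\label{th.upper}
There are numerical constants $C_0,C$ such that the following holds in
the framework of Section~\ref{sec.frame}. If $M\le n$ and $k\ge1$, there
is an estimator $\hat s$ such that, for every $m\le M$, $h\in(0,1]$ and
$P\in\cP_m(h)$,
\begin{equation}\label{eq.upper}
\ell(\hat s)\le C\Bigl\{K\ell(S_m)+R_k(m,h/4)+\frac1{kh}
+\psi_k(V_m,h)\Bigr\}
\end{equation}
with probability at least $1-4/n$, and also in expectation.
\end{theorem}

The proof is in Section~\ref{sec.pr.upper}.

\begin{remark}
\begin{enumerate}
\item The estimator does not depend on $m$ or $h$, so \eqref{eq.upper}
can be minimized over all pairs $(m,h)$ with $P\in\cP_m(h)$. It uses the
list of the sets $\cQ_m$, but does not know which of them contain $\mu$.
By repeating a model, one can adapt to several complexity assumptions.
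\item A term of the form $1/(nh)$, with a logarithm, is already present
in Theorem~1 of \cite{AB}. The new term is $\psi_k$, and
\[
\psi_k(V,h)\le\frac{\sqrt{\min\{V,k\}}}{kh}.
\]
Apart from its effect on the minimax risk, the VC-dimension thus enters
only through its square root.
\item The main difficulty is that a minimax estimator can have a small
excess loss and be far from $s$. Condition \eqref{eq.margin} does not
prevent this, since the estimator may lie outside the model, and a
validation sample then cannot evaluate it accurately. We run it on
labels slightly tilted towards a pilot classifier close to $s$. It
cannot tell these labels from labels tilted towards $s$ itself, and
under the latter, being far from $s$ is costly.
\end{enumerate}
\end{remark}

\section{Lower bound for two nested models}\label{sec.lower}

We now show that $\psi$ cannot be removed from \eqref{eq.upper}. Fix
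$V\in\{2,3,\dots\}\cup\{\infty\}$. Let $\cZ$ be the disjoint union of
the spaces $\R^p$ over the integers $2\le p\le V$, and let
$\cX=\cZ\cup\{x_0,x_1\}$, with two additional points. A
\emph{hyperplane} is a linear subspace of codimension one of some
$\R^p\subset\cZ$. Define
\[
g_0=0,\qquad g_1=\one_{\cZ},\qquad g_2=\one_{\cZ\cup\{x_0\}},
\]
\begin{equation}\label{eq.models}
S_1=\{g_0\}\cup\{\one_H : H\text{ is a hyperplane}\},\qquad
S_2=S_1\cup\{g_2\}.
\end{equation}
Let $\cQ_1=\cQ_2$ be the set of designs such that
$\mu(H)\in\{0,\mu(\cZ)\}$ for every hyperplane $H$. This holds, for
instance, when the law of $X$ given $X\in\cZ$ has a density on some
$\R^p$, or is a Gaussian law on some $\R^p$, singular or not. Under
these designs the models are very simple: each of their members equals
$g_0$, $g_1$ or $g_2$ almost surely.

\begin{theorem}\label{th.lower}
The nested models \eqref{eq.models} have VC-dimension at most $V$, and
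the following holds for every $n\ge2$.
\begin{enumerate}
\item[(i)] For every $K\in(1,\infty]$, there is a constant $C_K$,
depending only on $K$, such that
\[
\forall m\in\{1,2\},\ \forall h\in(0,1]\qquad
R_n(m,h)\le\frac{C_K}{nh}.
\]
\item[(ii)] For every $h\in(0,1/2]$ and every estimator $\hat s$, there
are $m\in\{1,2\}$ and $P\in\cP_m(h)$ with $\ell(S_m)=0$ such that
\[
\Prob\Bigl(\ell(\hat s)\ge\frac{\psi_n(V,h)}{64}\Bigr)\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec.pr.lower}. For $V=\infty$ and $h=1/2$,
it gives one pair of nested models such that, at every sample size, each
model can be learned at rate $1/n$, while no estimator does better than
$n^{-1/2}$ on both.

\begin{remark}
\begin{enumerate}
\item The estimator in (ii) may depend on $h$. The only missing
information is which of the two models to trust.
\item The failure has constant probability, so it affects both the
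expectation and the high-probability versions of \eqref{eq.sma}.
\item There is no conflict with Corollary~1 of \cite{AB}, whose
remainder is the penalty. Theorem~\ref{th.lower} says that no procedure,
of any kind, can replace that remainder by the minimax risk.
\end{enumerate}
\end{remark}

The mechanism is as follows. Suppose that all labels in $\cZ$ equal $1$
and that the label at $x_0$ is almost a fair coin. A statistician who
trusts $S_1$ predicts $0$ at $x_0$. One who trusts $S_2$, with a large
margin parameter, predicts $1$. Indeed, $g_2$ is visibly almost optimal,
so the margin condition places it near $s$. The first is right if the
design is carried by a hyperplane, and the second if it is not. With few
observations in $\cZ$, these two cases look alike.

The restriction on the design can be traded for a change of loss. Define
$\tilde\gamma_t(x,y)=\one_{t(x)\ne1}$ for $x\in\cZ$, and
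$\tilde\gamma_t=\gamma_t$ elsewhere. This $\{0,1\}$-valued loss falls
within the general framework of \cite[Section~2]{AB}.

\begin{corollary}\label{cor.general}
If $s$ and $\ell$ are defined from $\tilde\gamma$, then
Theorem~\ref{th.lower} holds with $\cQ_1=\cQ_2$ equal to the set of all
designs.
\end{corollary}

Corollary~\ref{cor.general} is also proved in
Section~\ref{sec.pr.lower}.

\section{Known designs}\label{sec.known}

\subsection{An oracle inequality without the extra term}

The counterexample rests on uncertainty about the design, and this is
necessary.

\begin{theorem}\label{th.known}
Assume that $\cQ_m=\{\mu\}$ for all $m$, that $M\le n$ and that
$k\ge1$. Define $R_k$ with $K=\infty$. There is an estimator $\hat s$
with values in $S_M$ such that, for every $m\le M$, $h\in(0,1]$ and
$P\in\cP_m(h)$,
\[
\ell(\hat s)\le15\,\ell(S_m)+C\Bigl\{R_k(m,h/4)+\frac1{kh}\Bigr\}
\]
with probability at least $1-2/n$, and also in expectation.
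\end{theorem}

The proof is in Section~\ref{sec.pr.upper}. The benchmark here is the
minimax risk without bias, as in \eqref{eq.sma}, although $P$ may have a
positive bias. The VC-dimensions may be infinite.

\subsection{A logarithmic loss remains}

The factor $\ln^2n$ in \eqref{eq.k} cannot be removed entirely. This is
an instance of the phenomenon found by Lepski \cite{Lep} and by Brown and
Low \cite{BL} in pointwise estimation.

\begin{proposition}\label{pr.log}
Let $\cX$ be a single point, $S_1=\{0\}$, $S_2=\{0,1\}$ and $K=\infty$.
Then $R_n(m,h)\le1/(nh)$ for all $m$ and $h$. If an estimator satisfies
$\E[\ell(\hat s)]\le\Lambda/(nh)$ for all $m$, $h$ and $P\in\cP_m(h)$
with $\ell(S_m)=0$, then $\Lambda\ge(\ln n)/64$.
\end{proposition}

The proof is in Section~\ref{sec.pr.log}. The bounds in expectation of
Theorems~\ref{th.upper} and~\ref{th.known} therefore require
$k=O(n/\ln n)$.

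\section{Discussion}\label{sec.disc}

\subsection{What does nestedness provide?}

Nestedness ensures that the margin condition of $S_m$ applies to all
members of the smaller models. This is enough as long as the estimators
stay in their models. Given any estimators $\hat s_m\in S_m$, $m\le n$,
computed from half of the sample, Lemma~\ref{le.select} below (with
$g=u=\hat s_m$ and $\tau_m=0$) selects one of them, and
\[
\E[\ell(\hat s)]\le5\,\E[\ell(\hat s_m)]+\frac{C}{kh}
\]
whenever \eqref{eq.margin} holds on $S_m$. In our example, the good
estimator for $S_1$ outputs $g_1$, and the margin condition of $S_2$ may
say nothing about $g_1$. The term $\psi$ is the price of being unable to
check whether it does.

\subsection{Remaining questions}

We have treated quadratic margin conditions only. The optimal loss in
sample size lies between $\ln n$ and $\ln^2n$, and we do not know
whether $h/4$ can be replaced by $h$. Finally, Theorem~\ref{th.upper} is
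a statement about information: its estimator calls minimax estimators
and minimizes over nets, and we make no claim about its running time.

\section{Proofs}\label{sec.proofs}

Two standard facts are used throughout. By Bernstein's inequality, if
$|f|\le1$ and $P_N$ is the empirical measure of $N$ observations, then
with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq.bern}
|(P_N-P)f|\le\sqrt{2xPf^2/N}+x/N .
\end{equation}
For $0\le\beta\le1/2$, the Kullback--Leibler divergence between the
Bernoulli laws with means $(1\pm\beta)/2$ is
\begin{equation}\label{eq.kl}
\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2 .
\end{equation}

\subsection{Oracle inequalities}\label{sec.pr.upper}

Let $N=\lfloor n/4\rfloor$ and $L=\lceil\log_2n\rceil$. Let $\cE$ be the
set of powers of two in $[1/(2n),1]$. Since $k\ge1$ and $C_0$ is large,
$n$ is large. In particular $N\ge n/8$, $Lk\le N$, $32k\le n$ and
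$\Card(\cE)\le n$. A set of classifiers is \emph{$\delta$-separated} if
its distinct elements are at distance greater than $\delta$.

We state three lemmas, deduce the theorems, and then prove the lemmas.
The first shows that empirical minimization over a net is almost
minimax, apart from the bias of the net.

\begin{lemma}\label{le.net}
Let $P\in\cP_m(h)$ and $r=R_k(m,h/4)+1/n$. Let $T\subset S_m$ be
non-empty and $\delta$-separated for $d$, with $\delta\ge64r$. Then $T$
is finite. With probability at least $1-1/n$, any minimizer $u$ of
$P_N\gamma_t$ over $t\in T$ satisfies
\[
\ell(u)\le3\min_{t\in T}\ell(t)+2r+\frac C{kh}.
\]
\end{lemma}

For a classifier $u$ and $\lambda\in(0,1]$, the \emph{$(u,\lambda)$-tilt}
of a sample is obtained as follows, independently for each observation.
With probability $1/2$, keep the label $Y_i$. Otherwise, replace it by
$u(X_i)$ with probability $(1+\lambda)/2$ and by $1-u(X_i)$ with
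probability $(1-\lambda)/2$.

\begin{lemma}\label{le.tilt}
Let $A$ be an estimator based on $k$ observations whose risk is at most
$K\ell(S_m)+r$ throughout $\cP_m(h/2)$, for some $r>0$. Let
$P\in\cP_m(h)$, let $u$ be a fixed classifier, and assume that
\[
0<\lambda\le h/2,\qquad 32k\lambda^2d(u,s)\le1 .
\]
Let $g$ be the output of $A$ on the $(u,\lambda)$-tilt of $k$
observations from $P$. With probability at least $1/2$,
\[
\ell(g)+\lambda d(g,s)\le8\bigl(K\ell(S_m)+r\bigr).
\]
\end{lemma}

The last lemma selects among classifiers $g$ that may lie outside the
models, each accompanied by a pilot $u$ that lies inside.

\begin{lemma}\label{le.select}
Fix $0\le\tau_1\le\dots\le\tau_M\le\infty$ and a non-empty list of at
most $n^5$ triples $(g,u,m)$, where $g$ is a classifier and $u\in S_m$.
There is a rule which uses $N$ observations to select one of the
classifiers $g$, denoted by $\hat s$, with the following property. For
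every $P$, with probability at least $1-1/n$, for every triple $(g,u,m)$
in the list and every $h$ such that \eqref{eq.margin} holds on $S_m$,
\[
\ell(\hat s)\le5\ell(g)+5\bigl(\ell(u)-\ell(g)-\tau_m\bigr)_+
+C\Biggl\{\sqrt{\frac{d(g,u)}k}+\frac1{kh}
+\sqrt{\frac{\min\{\tau_m/h,1\}}k}\Biggr\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th.upper}]
\emph{The estimator.} Put $\Gamma_m=C_1V_m\ln(n)/n$ and
$\tau_m=C_2\Gamma_m$, where the numerical constants $C_1,C_2$ are fixed
below. For $m\le M$ and $h'\in\cE$, let $A_{m,h'}$ be an estimator that
attains $R_k(m,h')$ within $1/n$. Take four disjoint blocks of $N$
observations.
\begin{enumerate}
\item Let $\hat d$ be the empirical version of $d$ on the first block.
For $m\le M$ and $\eps\in\cE$, choose a maximal subset $T_{m,\eps}$ of
$S_m$ that is $\eps$-separated for $\hat d$. It is finite.
\item Let $u_{m,\eps}$ minimize the empirical risk of the second block
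over $T_{m,\eps}$.
\item Take $L$ disjoint groups of $k$ observations in the third block.
For each group, each $m$ and each $(\eps,h',\lambda)\in\cE^3$, run
$A_{m,h'}$ on the $(u_{m,\eps},\lambda)$-tilt of the group, with
independent randomizations. If $g$ is the output, add
$(g,u_{m,\eps},m)$ to a list.
\item Apply Lemma~\ref{le.select} to this list, using the fourth block.
\end{enumerate}

Fix $m$, $h$ and $P\in\cP_m(h)$, and put
\[
r=R_k(m,h/4)+\frac1n,\qquad \rho=K\ell(S_m)+r+\frac1{kh},\qquad
\psi=\psi_k(V_m,h).
\]
We have to bound $\ell(\hat s)$ by $C(\rho+\psi)$. We may assume
$\rho\le1$, so that $h\ge1/k$.

\emph{A good pilot.} We claim that, with probability at least $1-2/n$,
some pilot $u=u_{m,\eps}$ satisfies
\begin{equation}\label{eq.pilot}
\ell(u)\le C_2(\rho+\Gamma_m).
\end{equation}
If $256(r+\Gamma_m)>1$, this is trivial provided $C_2\ge256$. Otherwise
$V_m<\infty$, and we use the relative deviation inequalities of Vapnik
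and Chervonenkis \cite[Theorem~5.1]{BBL}. For a class of sets with
shatter coefficient $\Pi$, they imply that, with probability at least
$1-1/n$, all its members $B$ satisfy $P(B)\le2P_N(B)+z$ and
$P_N(B)\le2P(B)+z$, where $z=4\ln(8n\Pi(2N))/N$. For the sets
$\{t\ne t'\}$ with $t,t'\in S_m$, Sauer's lemma gives
$\Pi(2N)\le(2N+1)^{2V_m}$. For $C_1$ large enough we thus have, on
$S_m\times S_m$,
\[
d\le2\hat d+\Gamma_m,\qquad \hat d\le2d+\Gamma_m .
\]
Choose $\eps\in\cE$ between $256(r+\Gamma_m)$ and $512(r+\Gamma_m)$.
Then $T_{m,\eps}$ is $(\eps/4)$-separated for $d$, and every member of
$S_m$ is within $d$-distance $3\eps$ of it. Lemma~\ref{le.net}, applied
conditionally on the first block, gives
\[
\ell(u_{m,\eps})\le3\bigl(\ell(S_m)+3\eps\bigr)+2r+\frac C{kh}
\]
with probability at least $1-1/n$. This proves \eqref{eq.pilot} and
fixes $C_2$.

Let $q=d(u,s)$. By \eqref{eq.margin},
$q\le\min\{1,C_2(\rho+\Gamma_m)/h\}$. Since $1/(kh)\le\rho$ and
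$\Gamma_m\le CV_m/k$,
\begin{equation}\label{eq.q}
\sqrt{q/k}\le C(\rho+\psi).
\end{equation}

\emph{A good triple.} Condition on the first two blocks. Choose
$h'\in\cE\cap[h/4,h/2]$. Then $\cP_m(h/2)\subset\cP_m(h')$ and
$R_k(m,h')\le R_k(m,h/4)$, so $A_{m,h'}$ satisfies the assumption of
Lemma~\ref{le.tilt}. Let $\lambda$ be the largest element of $\cE$ not
exceeding $\min\{h/2,(32kq)^{-1/2}\}$. This minimum is at least $1/n$,
so $\lambda$ exists and
\[
\frac1\lambda\le\frac4h+12\sqrt{kq}.
\]
With probability at least $1-2^{-L}\ge1-1/n$, one of the $L$ groups
yields a classifier $g$ such that $\ell(g)+\lambda d(g,s)\le8\rho$. By
\eqref{eq.q},
\[
\sqrt{\frac{d(g,s)}k}\le\lambda d(g,s)+\frac1{k\lambda}
\le8\rho+\frac4{kh}+12\sqrt{\frac qk}\le C(\rho+\psi).
\]

\emph{Conclusion.} For the triple $(g,u,m)$ we now have
\[
\ell(g)\le8\rho,\qquad
\bigl(\ell(u)-\ell(g)-\tau_m\bigr)_+\le C_2\rho,\qquad
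\sqrt{d(g,u)/k}\le C(\rho+\psi).
\]
Moreover $\sqrt{\min\{\tau_m/h,1\}/k}\le C\psi$. Lemma~\ref{le.select},
applied conditionally on the list, gives $\ell(\hat s)\le C(\rho+\psi)$.
The total probability of failure is at most $4/n$. As $\ell\le1$ and
$1/n\le\rho$, the bound also holds in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.known}]
The distance $d$ is now known. For $m\le M$ and $\eps\in\cE$, choose a
maximal $\eps$-separated subset of $S_m$. If it is finite, as it is for
$\eps=1$, let $u_{m,\eps}$ minimize over it the empirical risk of a first
block of $N$ observations. On a second block, apply
Lemma~\ref{le.select} to the triples $(u_{m,\eps},u_{m,\eps},m)$, with
$\tau_m=0$ for all $m$.

Let $P\in\cP_m(h)$ and $r=R_k(m,h/4)+1/n$. The result is trivial if
$64r>1$. Otherwise, take $\eps\in\cE\cap[64r,128r]$. By
Lemma~\ref{le.net}, $u_{m,\eps}$ is defined, and with probability at
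least $1-1/n$ its excess loss is at most
$3(\ell(S_m)+\eps)+2r+C/(kh)$. Lemma~\ref{le.select} gives
$\ell(\hat s)\le5\ell(u_{m,\eps})+C/(kh)$ with probability at least
$1-1/n$. Both bounds of the theorem follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le.net}]
\emph{Local entropy.} Let $\eps\ge16r$, and let $U\subset S_m$ be a set
whose distinct elements are at distances in $(\eps,8\eps]$. We first show
that
\begin{equation}\label{eq.entropy}
\ln\Card(U)\le H(\eps):=C\bigl(1+kh^2\eps+kr^2/\eps\bigr).
\end{equation}
It suffices to treat finite $U$. Put $\beta=\max\{h/4,8r/\eps\}\le1/2$.
For $t\in U$, consider the distribution under which $X\sim\mu$ and, given
$X$, $Y=t(X)$ with probability $(1+\beta)/2$. Its excess loss is
$\beta d(\cdot,t)$, so it belongs to $\cP_m(h/4)$ and has zero bias.

By the definition of $r$, some estimator $\hat t$ based on $k$
observations satisfies $\E[d(\hat t,t)]\le r/\beta\le\eps/8$ under each
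of these distributions. By Markov's inequality, the element of $U$
nearest to $\hat t$ equals $t$ with probability at least $3/4$. By
\eqref{eq.kl}, the divergence between any two of the laws of the sample
is at most $32k\eps\beta^2$. Fano's inequality gives
$\frac34\ln\Card(U)\le32k\eps\beta^2+\ln2$, and \eqref{eq.entropy}
follows.

\emph{A tree.} If $\delta\ge1$, then $T$ is a singleton and there is
nothing to prove. Otherwise, let $\eps_j=4^{-j}$ and let $J\ge1$ be the
smallest integer with $\eps_J\le\delta$. Then $\eps_J>16r\ge16/n$, so
$J\le\ln n$.

Suppose first that $T$ is finite, and let $t_0$ minimize $\ell$ over $T$.
Choose $\{t_0\}=T_0\subset T_1\subset\dots\subset T_J=T$, where $T_j$ is
a maximal $\eps_j$-separated subset of $T$. Give each element of $T_j$ a
parent in $T_{j-1}$ at distance at most $\eps_{j-1}$, choosing $t_0$
whenever possible. By \eqref{eq.entropy}, each element of $T_{j-1}$ has
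at most $e^{H(\eps_j)}$ children. Hence
$\ln\Card(T)\le\sum_{j=1}^JH(\eps_j)$. For a general $T$, this bound
applies to every finite subset, so $T$ is finite in all cases.

For $t\in T\setminus\{t_0\}$, let $t=t^J,t^{J-1},\dots,t^0=t_0$ be its
successive ancestors, and let $i$ be the smallest index with
$t^i\ne t_0$. Then
\begin{equation}\label{eq.depart}
d(t,t_0)\ge\tfrac23\eps_i .
\end{equation}
For $i=J$, this follows from the separation of $T$. For $i<J$, we have
$d(t^{i+1},t_0)>\eps_i$, because the parent of $t^{i+1}$ is not $t_0$,
and $d(t,t^{i+1})\le\sum_{j>i}\eps_j\le\eps_i/3$.

\emph{Chaining.} For given $i\le j$, the link $(t^j,t^{j-1})$ takes at
most $\exp\sum_{l=i}^jH(\eps_l)$ values, since $t^{i-1}=t_0$. Put
\[
x_{ij}=\sum_{l=i}^jH(\eps_l)+\ln(2nJ^2)
\le C\bigl(\ln n+kh^2\eps_i+kr^2/\eps_j\bigr).
\]
By \eqref{eq.bern} and a union bound, with probability at least $1-1/n$
all links satisfy
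\begin{align*}
|(P_N-P)(\gamma_{t^j}-\gamma_{t^{j-1}})|
&\le\sqrt{\frac{8\eps_jx_{ij}}N}+\frac{x_{ij}}N\\
&\le C\Biggl\{\sqrt{\frac{\eps_j\ln n}n}+\frac{\ln n}n
+\sqrt{\frac kn}\,(h\eps_i+r)\Biggr\}.
\end{align*}
Here we used $r\le\eps_j\le\eps_i$, $h\le1$ and $k\le n$. Sum over
$j=i,\dots,J$, and use \eqref{eq.depart} and
$J\sqrt{k/n}\le C_0^{-1/2}$. For all $t\in T$,
\[
|(P_N-P)(\gamma_t-\gamma_{t_0})|
\le C\Biggl\{\sqrt{\frac{d(t,t_0)\ln n}n}+\frac{\ln^2n}n
+\frac{h\,d(t,t_0)+r}{\sqrt{C_0}}\Biggr\},
\]
where $C$ does not depend on $C_0$. For $C_0$ large enough, the
right-hand side is at most $\frac h2d(t,t_0)+r+C/(kh)$. Now
$P_N\gamma_u\le P_N\gamma_{t_0}$, and
$h\,d(u,t_0)\le\ell(u)+\ell(t_0)$ by \eqref{eq.margin}. Therefore
\[
\ell(u)-\ell(t_0)\le\tfrac12\bigl(\ell(u)+\ell(t_0)\bigr)+r+\frac C{kh},
\]
which gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le.tilt}]
For a classifier $v$, let $P^v$ be the law of one $(v,\lambda)$-tilted
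observation. Its design is $\mu$, and its regression function $\eta^v$
satisfies
\[
2\eta^v-1=\tfrac12\bigl[(2\eta-1)+\lambda(2v-1)\bigr].
\]
Consider first $v=s$. The two terms in brackets never have opposite
signs. The Bayes classifier of $P^s$ is thus $s$, and its excess loss is
\[
\ell^s(t)=\tfrac12\bigl[\ell(t)+\lambda d(t,s)\bigr].
\]
Hence $P^s\in\cP_m(h/2)$. Moreover $\ell^s\le\ell$ on $S_m$, by
\eqref{eq.margin} and $\lambda\le h$. If $A$ is run on a sample from
$P^s$, Markov's inequality shows that its output $g$ satisfies
$\ell^s(g)\le4(K\ell(S_m)+r)$ with probability at least $3/4$.

The functions $\eta^u$ and $\eta^s$ take values in $[1/8,7/8]$. They
agree on $\{u=s\}$ and differ by $\lambda/2$ elsewhere. The divergence
between Bernoulli laws with means $a$ and $b$ is at most
$(a-b)^2/(b(1-b))$. The divergence between $(P^u)^{\otimes k}$ and
$(P^s)^{\otimes k}$ is therefore at most $3k\lambda^2d(u,s)\le3/32$. By
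Pinsker's inequality, their total variation distance is at most $1/4$.
The event above thus has probability at least $1/2$ when the sample is
drawn from $P^u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le.select}]
Let $\hat d$ be the empirical version of $d$. Let $w$ be a sufficiently
large numerical multiple of $\ln(n)/n$, so that $w\le C/k$. By
\eqref{eq.bern}, with probability at least $1-1/n$, both
$|(P_N-P)(\gamma_t-\gamma_{t'})|$ and $|\hat d(t,t')-d(t,t')|$ are at
most $\sqrt{w\,d(t,t')}+w$, for all classifiers $t,t'$ that appear in the
list. We work on this event. It implies $d\le2\hat d+3w$ and
$\hat d\le\frac32(d+w)$ for these pairs. The statistic
$\Delta(t,t')=\sqrt{2w\hat d(t,t')}+3w$ therefore satisfies
\begin{equation}\label{eq.Delta}
|(P_N-P)(\gamma_t-\gamma_{t'})|\le\sqrt{w\,d(t,t')}+w\le\Delta(t,t')
\le2\sqrt{w\,d(t,t')}+5w .
\end{equation}

For a triple $c=(g_c,u_c,m_c)$, define
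\begin{align*}
a(c)&=12\Delta(g_c,u_c)
+\bigl(P_N(\gamma_{u_c}-\gamma_{g_c})-\tau_{m_c}\bigr)_+,\\
\crit(c)&=P_N\gamma_{g_c}+a(c),\\
\pen(c)&=\max_{c':\,m_{c'}\le m_c}
\bigl\{2\Delta(g_c,g_{c'})+\crit(c)-\crit(c')\bigr\}\ge0 .
\end{align*}
Let $\hat c$ minimize $\crit+\pen$, and put $\hat s=g_{\hat c}$. For the
analysis, write $e(c)=\ell(g_c)+a(c)$. Fix $c=(g,u,m)$ and $h$ as in the
statement.

\emph{Step 1: comparison with $c$.} Let $x=\crit(\hat c)-\crit(c)$ and
$\Delta_0=\Delta(g,\hat s)$. Then $x\le\pen(c)-\pen(\hat c)$, and
$e(\hat c)-e(c)\le x+\Delta_0$ by \eqref{eq.Delta}. If $m_{\hat c}\le m$,
then $2\Delta_0\le\pen(c)+x$, so $x+\Delta_0\le2\pen(c)$. If
$m_{\hat c}>m$, then $2\Delta_0\le\pen(\hat c)-x$, so
$x+\Delta_0\le(x+\pen(\hat c))/2\le\pen(c)/2$. In both cases,
\[
\ell(\hat s)\le e(\hat c)\le e(c)+2\pen(c).
\]

\emph{Step 2: the penalty.} Put
\[
B=\max_{c':\,m_{c'}\le m}\bigl\{6\sqrt{w\,d(g_{c'},s)}-e(c')\bigr\}.
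\]
By \eqref{eq.Delta} and the triangle inequality,
\[
\pen(c)\le\max_{c':\,m_{c'}\le m}
\bigl\{3\Delta(g,g_{c'})+e(c)-e(c')\bigr\}\le2B+2e(c)+15w .
\]
Consequently,
\begin{equation}\label{eq.five}
\ell(\hat s)\le5e(c)+4B+30w .
\end{equation}

\emph{Step 3: use of nestedness.} Let $c'=(g',u',m')$ with $m'\le m$. By
\eqref{eq.Delta},
\[
\ell(u')\le\ell(g')+P_N(\gamma_{u'}-\gamma_{g'})+\Delta(g',u')
\le e(c')+\tau_m .
\]
Since $u'\in S_{m'}\subset S_m$, we get $d(u',s)\le(e(c')+\tau_m)/h$.
Using $12\Delta(g',u')\le e(c')$,
\[
6\sqrt{w\,d(g',s)}\le6\Delta(g',u')+6\sqrt{\frac{w\,e(c')}h}
+6\sqrt{\frac{w\tau_m}h}
\le e(c')+\frac{18w}h+6\sqrt{\frac{w\tau_m}h}.
\]
We also have $B\le6\sqrt w$, so
$B\le18w/h+6\sqrt{w\min\{\tau_m/h,1\}}$. Finally, \eqref{eq.Delta} gives
\[
e(c)\le\ell(g)+\bigl(\ell(u)-\ell(g)-\tau_m\bigr)_+
+13\bigl(2\sqrt{w\,d(g,u)}+5w\bigr).
\]
Inserting these two bounds into \eqref{eq.five} completes the proof.
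\end{proof}

\subsection{The counterexample}\label{sec.pr.lower}

We begin with the dimension. No shattered set contains $x_1$. A
shattered set containing $x_0$ is a singleton, because $g_2$ is the only
member of $S_2$ equal to $1$ there. Consider a shattered subset of $\cZ$
with at least three points. Each of its non-empty proper subsets is cut
out by a hyperplane. The points therefore lie in the same $\R^p$, and
none is in the span of the others. Their number is at most $p\le V$.

Part (i) relies on a test between two classifiers that favours one of
them.

\begin{lemma}\label{le.test}
Let $1<K<\infty$, $\kappa_0=(K-1)/(2K+2)$, $\kappa\in[0,\kappa_0]$ and
$h\in(0,1]$. For fixed classifiers $u$ and $g$, put $D=d(u,g)$ and
$W=\gamma_u-\gamma_g-\kappa h\one_{u\ne g}$.
\begin{enumerate}
\item[(a)] If $\kappa>0$, then
$(\ell(g)-\ell(u))_+\,\Prob(P_nW>0)\le1/(\kappa nh)$.
\item[(b)] If a number $b\ge\ell(g)$ satisfies $hD\le\ell(u)+b$ and
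$\ell(u)>Kb$, then $\ell(u)\,\Prob(P_nW\le0)\le4/(\kappa_0^2nh)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $PW=\ell(u)-\ell(g)-\kappa hD$ and $PW^2\le4D$. In (a), we may
assume $x=\ell(g)-\ell(u)>0$. By Chebyshev's inequality, the probability
is at most $4D/(n(x+\kappa hD)^2)\le1/(\kappa nhx)$. In (b), the
inequality $\ell(u)>Kb$ gives $\ell(u)-b\ge2\kappa_0(\ell(u)+b)$. Hence
$PW\ge\kappa_0(\ell(u)+b)$, and the probability is at most
\[
\frac{4D}{n\kappa_0^2(\ell(u)+b)^2}\le\frac4{\kappa_0^2nh\,\ell(u)}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.lower}(i)]
By monotonicity in $K$, we may assume $K<\infty$. Let $U_1=\{g_0\}$ and
$U_2=\{g_0,g_2\}$, so that $U_m\subset S_m$. For $u\in U_m$, let $W_u$ be
the function of Lemma~\ref{le.test} with $g=g_1$ and $\kappa=\kappa_0$.
Let $\hat u$ minimize the empirical risk over $U_m$. Output $\hat s=g_1$
if $P_nW_{\hat u}>0$, and $\hat s=\hat u$ otherwise.

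Let $P\in\cP_m(h)$. Any two members $u,g$ of $S_m$ satisfy
$h\,d(u,g)\le\ell(u)+\ell(g)$. Apply Lemma~\ref{le.test}(b) with
$\kappa=0$, with $g$ the best element of $U_m$, and with $b=\ell(g)$. It
gives $\E[\ell(\hat u)]\le K\ell(U_m)+4/(\kappa_0^2nh)$. Moreover,
\[
\ell(\hat s)\le\ell(\hat u)
+\sum_{u\in U_m}\bigl(\ell(g_1)-\ell(u)\bigr)_+\one_{P_nW_u>0}.
\]
By Lemma~\ref{le.test}(a), $\E[\ell(\hat s)]\le K\ell(U_m)+C_K/(nh)$.
This settles the case $\ell(U_m)=\ell(S_m)$.

Every member of $S_m$ equals an element of $U_m\cup\{g_1\}$ almost
surely. In the remaining case, $g_1$ thus equals a member of $S_m$ almost
surely, and $\ell(g_1)=\ell(S_m)$. We then use
\[
\ell(\hat s)\le K\ell(g_1)
+\sum_{u\in U_m:\ \ell(u)>K\ell(g_1)}\ell(u)\one_{P_nW_u\le0}
\]
and conclude by Lemma~\ref{le.test}(b) with $b=\ell(g_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.lower}(ii)]
Let $p=\min\{V,n\}$, so that $\psi_n(p,h)=\psi_n(V,h)$. Put
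\[
\omega=\min\Bigl\{\frac p{32n},h\Bigr\},\qquad q=\frac\omega{2h},\qquad
\beta=\frac1{8\sqrt{nq}} .
\]
Then $\omega\le1/2$ and $q\le1/2$. Also $nq\ge1/16$, so $\beta\le1/2$.
All the distributions below give mass $\omega$ to $\R^p$, mass $q$ to
$x_0$, and the remaining mass to $x_1$. The label is $1$ on $\cZ$ and $0$
at $x_1$.
\begin{itemize}
\item Under $P_0$, the conditional law of $X$ on $\R^p$ is
$\mathcal N(0,I)$, and $\eta(x_0)=(1+\beta)/2$. Then $s=g_2$. Every
$t\in S_1$ equals $g_0$ almost surely, so
$\ell(t)\ge\omega\ge h(\omega+q)=h\,d(t,s)$. Thus $P_0\in\cP_2(h)$ and
$\ell(S_2)=0$.
\item For a unit vector $\theta\in\R^p$, under $P_\theta$, the
conditional law is $\mathcal N(0,I-\theta\theta^\top)$, and
$\eta(x_0)=(1-\beta)/2$. Then $s=\one_{\theta^\perp}$ almost surely.
Every other $t\in S_1$ equals $g_0$ almost surely, so
$\ell(t)=\omega=d(t,s)$. Thus $P_\theta\in\cP_1(h)$ and $\ell(S_1)=0$.
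\end{itemize}

Let $\bar\Prob$ be the average of $P_\theta^{\otimes n}$ over a uniformly
distributed unit vector $\theta$. Let $P'$ be obtained from $P_0$ by
changing $\eta(x_0)$ to $(1-\beta)/2$. By \eqref{eq.kl} and Pinsker's
inequality, the total variation distance between $P_0^{\otimes n}$ and
$P'^{\otimes n}$ is at most $\sqrt{2nq\beta^2}\le1/4$.

The laws $P'^{\otimes n}$ and $\bar\Prob$ differ only in the positions of
the observations that fall in $\R^p$. The number $j$ of these
observations has mean $n\omega$ under both laws. By
Lemma~\ref{le.gauss} below and Jensen's inequality, the distance between
the two laws is at most $\E\sqrt{2j/p}\le\sqrt{2n\omega/p}\le1/4$.
Therefore
\[
P_0^{\otimes n}\bigl(\hat s(x_0)=0\bigr)
+\bar\Prob\bigl(\hat s(x_0)=1\bigr)\ge\frac12 .
\]
Under $P_0$ or under some $P_\theta$, we thus have
$\hat s(x_0)\ne s(x_0)$ with probability at least $1/4$. On that event,
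\[
\ell(\hat s)\ge q\beta=\frac18\sqrt{\frac qn}
=\frac18\min\Bigl\{\frac1{8n}\sqrt{\frac ph},\ \frac1{\sqrt{2n}}\Bigr\}
\ge\frac{\psi_n(V,h)}{64}. \qedhere
\]
\end{proof}

The next lemma is a version of Eldan's result \cite{Eld}, proved by his
method of comparing Wishart laws.

\begin{lemma}\label{le.gauss}
Let $p\ge2$. Consider $j$ independent $\mathcal N(0,I)$ vectors in
$\R^p$. Consider also $j$ vectors that are independent
$\mathcal N(0,I-\theta\theta^\top)$ given a uniformly distributed unit
vector $\theta$. The total variation distance between the two joint laws
is at most $\sqrt{2j/p}$.
\end{lemma}

\begin{proof}
We may assume $1\le j\le p/2$. Both laws are invariant when one
orthogonal map is applied to all the vectors, and the Gram matrix $G$
determines the vectors up to such a map. It suffices to compare the laws
of $G$. These are the $j\times j$ Wishart laws with $p$ and $p-1$ degrees
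of freedom.

The density $F$ of the first with respect to the second is proportional
to $\sqrt{\det G}$. Under the second, $\sqrt{\det G}$ is distributed as a
product of independent chi variables $\chi_i$, $p-j\le i\le p-1$. From
$\E\chi_i=\sqrt2\,\Gamma((i+1)/2)/\Gamma(i/2)$ we get
$\E\chi_i\,\E\chi_{i+1}=i$. Since $\E\chi_{i+1}\le\sqrt{i+1}$, it follows
that $(\E\chi_i)^2\ge i^2/(i+1)$. Hence
\[
\E F^2=\prod_{i=p-j}^{p-1}\frac{i}{(\E\chi_i)^2}
\le\prod_{i=p-j}^{p-1}\frac{i+1}i=\frac p{p-j}.
\]
The distance is $\frac12\E|F-1|\le\frac12\sqrt{j/(p-j)}\le\sqrt{2j/p}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.general}]
The two losses agree almost surely under $P_0$ and $P_\theta$, so (ii) is
unchanged. Lemma~\ref{le.test} remains valid, since
$|\tilde\gamma_u-\tilde\gamma_g|=\one_{u\ne g}$.

For (i), assume $K<\infty$ and put $b=\ell(S_1)$. We have
$\tilde\gamma_{g_1}\le\tilde\gamma_t$ for every $t\in S_1$, so
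$\ell(g_1)\le b$. The constant estimator $g_1$ therefore settles the case
$m=1$.

For $m=2$, take $(u,g,\kappa)=(g_2,g_1,\kappa_0)$ in Lemma~\ref{le.test}.
Output $g_1$ if $P_nW>0$, and $g_2$ otherwise. If $\ell(g_2)\le Kb$, then
$\ell(g_2)\le K\ell(S_2)$, and part (a) of the lemma suffices. Otherwise
$b=\ell(S_2)$. For every $t\in S_1$,
\[
hD=h\,\mu(\{x_0\})\le h\,d(g_2,t)\le\ell(g_2)+\ell(t),
\]
so $hD\le\ell(g_2)+b$. Part (b) bounds the risk by
$b+4/(\kappa_0^2nh)$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr.log}}\label{sec.pr.log}

The constant estimator $0$ shows that $R_n(1,h)=0$. On $\cP_2(h)$ we have
$|2\eta-1|\ge h$. By Chebyshev's inequality, the majority vote has risk
at most $1/(n|2\eta-1|)\le1/(nh)$.

Now put $x=(\ln n)/32$ and $h=\sqrt{x/n}$, and let $P_\pm$ have
$\eta=(1\pm h)/2$. Then $P_+\in\cP_2(h)$ and $P_-\in\cP_1(1)$, with zero
bias in both cases. If $\hat s=0$ with probability at least $1/2$ under
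$P_+$, then $h/2\le\Lambda/(nh)$, that is, $\Lambda\ge x/2$.

Otherwise, let $\alpha$ be the probability that $\hat s=1$ under $P_-$.
By \eqref{eq.kl} and the data processing inequality,
$\frac12\ln(1/\alpha)-\ln2\le4x$, so $\alpha\ge n^{-1/4}/4$. Since
$\alpha h\le\Lambda/n$, we get $\Lambda\ge n^{1/4}\sqrt x/4\ge x/2$.
\qed

\end{document}
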